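# On the Communication Radius of Stable Network LQR with Small Control Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far each agent must see to control a network LQR problem nearly optimally when the control weight $\lambda$ is small. We work in the setting of Zhang, Li and Li: the system matrices are bounded and spatially exponential decaying (SED), and the open loop and the optimal closed loop are uniformly stable. Their guarantee truncates the optimal gain and needs a radius polynomial in $1/\lambda$. We determine how far this can be improved for a small loss $\epsilon$ per agent.

On tori of fixed dimension, truncation needs radius $\Omega(\lambda^{-1/2})$ in the worst case. The best controller needs $\Theta\big(\min\{\epsilon^{-1},\lambda^{-1/2}\}\ln\frac1{\epsilon\lambda}\big)$, except that for $\lambda=\epsilon^{2+o(1)}$ our bounds may differ by a factor $O(\ln\frac1\epsilon)$. Over all graphs with at most $N$ agents, the worst-case radius is $\Theta(\epsilon^{-1}\ln N\ln\frac1\lambda)$, provided that $N$ is large, $\lambda\le N^{-6}$ and $\epsilon^{-1}\ln\frac1\lambda\le\sqrt N$. For couplings of finite range the dependence on $\lambda$ disappears, and on every graph the worst-case loss is bounded above and below by sizes of low-diameter separators. The lower bounds allow nonlinear policies that know the entire past. The upper bounds are attained by static gains.

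## I. Introduction

A distributed controller lets each agent act on the states in a neighborhood of some radius. Choosing that radius requires knowing how much is lost against the centralized optimum. For the linear quadratic regulator (LQR), the usual argument shows that the optimal gain $K$ decays with distance and then discards its distant entries.

Such decay was established for spatially invariant systems in [2], and studied for more general infinite networks in [3]–[5]. For finite networks with sparse couplings, Shin et al. [6] proved exponential decay, and near-optimality of truncation under subexponential graph growth. Zhang, Li and Li [1] treated the larger class of SED systems, which arises when a sparse continuous-time system is sampled. Recently, Zhou and Matias [7] showed that radius and memory $O(\ln\frac1\epsilon)$ give loss $\epsilon$ per agent for finite-range systems on graphs of polynomial growth.

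The guarantees in [1], [6] and [7] all depend on a lower bound $\lambda$ for the control weight. In [1] it enters through the condition number of the disturbance response problem. The decay rate obtained there is proportional to $\lambda$ as $\lambda\to0$, so the certified radius grows at least like $1/\lambda$. This leaves open whether cheap control requires long-range communication, or whether only truncation does.

**Our Contributions.** Under the assumptions of [1], we show that at a fixed small loss per agent the dependence on $1/\lambda$ can be reduced to a logarithm, and no further.

- On tori we bound the worst-case radius from both sides as a function of $\epsilon$ and $\lambda$ (Theorem 1). The bounds match outside the window $\lambda=\epsilon^{2+o(1)}$. For fixed $\epsilon$ and $\lambda\to0$, truncation needs an exponentially larger radius than the best static gain.
- On arbitrary graphs, radius $O(\epsilon^{-1}\ln N\ln\frac N{\epsilon\lambda})$ always suffices. Examples of degree four attain this order in the parameter range given in the abstract (Theorem 2).
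- For finite-range systems we bound the worst-case loss on each individual graph by separator sizes, independently of the magnitudes of $B$, $R$ and $S$ (Theorem 3). The logarithm therefore distinguishes SED systems from sparse ones.

The closest works are [1], [6] and [7], and ours differs from them in two ways. (i) They give sufficient radii for particular controllers, while we also prove lower bounds against all local policies. (ii) They approximate the optimal gain or the optimal responses. Our main upper bound uses no decay of $K$ and rests on the rank of a Riccati residual. On the other hand, [6] and [7] assume only uniform stabilizability and detectability, where we assume stability.

Several ingredients are classical. The square root in $\lambda^{-1/2}$ is familiar from inverses of band matrices [8], and we obtain it by the Combes–Thomas method [9], [10]. The extremal argument in Lemma 1 is modeled on shorted operators [11] and combined with Bellman inequalities as in [12]. Charging an error to the dimension of a boundary is a standard device for amenable groups, see e.g. [13]. We also use ball growing [14] and the relation between matchings and generic rank [15]. The example in Theorem 2 is suggested by the difference between free and wired currents on trees [16].

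**Notations:** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. A *constant* is a positive number that depends only on the parameters $m,a,\gamma,\tau,\rho$ below and, on a torus, on its dimension $d$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants.

## II. Problem Settings and Preliminaries

The agents $[N]$ are the vertices of a connected graph with graph distance $\operatorname{dist}$. Each agent has at most $m$ states and $m$ inputs, and $[X]_{ij}$ is the block of a matrix $X$ belonging to agents $i,j$. The dynamics and stage cost are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad c(x,u)=x^\top Qx+u^\top Ru+2u^\top Sx,$$
with $x_0=0$ and independent $w_t\sim\mathcal N(0,I)$. A policy $\pi$ has cost
$$C(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}c(x_t,u_t).$$
We write $C(L)$ for the cost of $u_t=-Lx_t$. The optimal gain is $K$, and $C(K)=\operatorname{tr}P$, where $P$ is the stabilizing solution of the Riccati equation.

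**Assumption 1** (Control weight). $Q\succ0$ and $R-SQ^{-1}S^\top\succeq\lambda I$, where $0<\lambda\le1$.

Thus $c$ is positive definite and $c(x,u)\ge\lambda\|u\|^2$.

### A. SED systems and local policies

A matrix $X$ is *$(a,\gamma)$-SED* if $\|[X]_{ij}\|\le ae^{-\gamma\operatorname{dist}(i,j)}$ for all $i,j$. It has *range $\ell$* if $[X]_{ij}=0$ whenever $\operatorname{dist}(i,j)>\ell$. Fix $a,\tau\ge1$ and $\gamma,\rho>0$.

**Assumption 2** (SED system). $A,B,Q,R,S$ are $(a,\gamma)$-SED and have norm at most $a$.

**Assumption 3** (Stability). $\|A^t\|\le\tau e^{-\rho t}$ and $\|(A-BK)^t\|\le\tau e^{-\rho t}$ for all $t\ge0$.

These are the hypotheses of [1, Theorem 1], with the norms appearing in its bound held fixed. Throughout, we put
$$\alpha=e^{-\rho},\qquad \sigma=\frac{\tau^2}{1-e^{-2\rho}},\qquad H=\Big\lceil\frac{\ln(2\tau)}{\rho}\Big\rceil .$$
Then $\|A^H\|\le\frac12$ and $\|(A-BK)^H\|\le\frac12$. Comparison with $u=0$ gives $P\preceq\sigma\|Q\|I$.

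When $S=0$ and $Q\succeq I$, the closed-loop bound hides no dependence on $\lambda$. Indeed, $P\succeq I$ and $(A-BK)^\top P(A-BK)\preceq P-I$, which give closed-loop stability constants that are uniform in $B$ and $R$.

**Definition 1** (Local policy). A policy is *$\kappa$-local* if each $u_t^i$ is a measurable function of the current states $x_t^j$ with $\operatorname{dist}(i,j)\le\kappa$, the entire past $x_0,\dots,x_{t-1}$, and a shared random seed independent of the noise.

This is a one-step-delay sharing pattern [17]. It contains all static gains of range $\kappa$. One of them is the truncation $K^\kappa_{\rm trunc}$, which keeps the blocks of $K$ at distance at most $\kappa$ and sets the others to zero.

**Definition 2** (Required radius). For a family of graphs, $\kappa^\star(\epsilon,\lambda)$ is the least integer $\kappa\ge0$ with the following property. Every system satisfying Assumptions 1–3 on a graph of the family has a $\kappa$-local policy $\pi$ whose loss $C(\pi)-C(K)$ is at most $\epsilon$ times the number of agents. The radius $\kappa^{\rm tr}(\epsilon,\lambda)$ is defined in the same way with $\pi=K^\kappa_{\rm trunc}$.

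**Definition 3** (Separator size). $\operatorname{sep}(\kappa,\ell)$ is the least size of a set $Z\subseteq[N]$ whose complement can be partitioned into *clusters* of diameter at most $\kappa$ and at mutual distance greater than $\ell$. Distances are measured in the whole graph.

### B. A Counter-example

The following variant of the toy example in [1] shows that no radius works for all $\lambda$. Place scalar agents on the torus $\mathbb Z_n^d$, and let $U$ be the shift along the first axis. For an integer $\ell\ge1$, set
$$A=\alpha I,\quad B=\tfrac12e^{-\gamma\ell}(I+U^\ell),\quad Q=I,\quad R=\lambda I,\quad S=0.\tag{1}$$

**Proposition 1** (Appendix D). *System (1) satisfies Assumptions 1–3. Put $k=\lfloor\kappa/\ell\rfloor+1$ and $\mu=\sqrt\lambda\,e^{\gamma\ell}$. As $n\to\infty$ with all other parameters fixed,*
$$\inf_{\pi\ \kappa\text{-local}}\frac{C(\pi)-C(K)}N\ge\frac{\alpha^2}{2k}e^{-8k\mu}-o(1),\qquad
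\frac{C(K^\kappa_{\rm trunc})-C(K)}N\ge\frac{\alpha^2}{2}e^{-8k\mu}-o(1).$$

Cheap control compensates for the factor $e^{-\gamma\ell}$ until $\ell$ is of order $\ln\frac1\lambda$. An SED system can therefore behave as if it had strong couplings of that length.

## III. Main Results

We first treat SED systems on tori and on arbitrary graphs, and then turn to finite-range systems. Every upper bound is attained by a stabilizing static gain. Every lower bound uses scalar agents with $A=\alpha I$, $Q=I$, $R=\lambda I$ and $S=0$.

### A. For SED systems on tori

**Theorem 1** (Appendix E). *Fix $d\ge1$ and consider the family of all tori $\mathbb Z_n^d$. There is a constant $\epsilon_0$ such that for $0<\epsilon\le\epsilon_0$ and $0<\lambda\le1$,*
$$\min\Big\{\frac1\epsilon,\frac1{\sqrt\lambda}\Big\}\Big(1+\Big|\ln\frac{\epsilon^2}{\lambda}\Big|\Big)\ \lesssim\ \kappa^\star(\epsilon,\lambda)\ \lesssim\ \min\Big\{\frac1\epsilon,\frac1{\sqrt\lambda}\Big\}\ln\frac1{\epsilon\lambda},\tag{2}$$
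$$\frac1{\sqrt\lambda}\ln\frac1\epsilon\ \lesssim\ \kappa^{\rm tr}(\epsilon,\lambda)\ \lesssim\ \frac1{\sqrt\lambda}\ln\frac1{\epsilon\lambda}.\tag{3}$$

*Remark 1* (Discussion on tightness). We have $\ln\frac1{\epsilon\lambda}=3\ln\frac1\epsilon+\ln\frac{\epsilon^2}\lambda$. For each fixed $\delta>0$, the two sides of (2) therefore agree in the following ranges, up to a factor that also depends on $\delta$.

| Range | Best local policy | Truncation |
|---|---|---|
| $\lambda\ge\epsilon^{2-\delta}$ | $\Theta(\lambda^{-1/2}\ln\frac1\epsilon)$ | $\Theta(\lambda^{-1/2}\ln\frac1\epsilon)$ |
| $\lambda\le\epsilon^{2+\delta}$ | $\Theta(\epsilon^{-1}\ln\frac1\lambda)$ | $\Omega(\lambda^{-1/2}\ln\frac1\epsilon)$ |

Truncation has the optimal order in the first range and not in the second. In between, the two sides of (2) differ by at most a factor $O(\ln\frac1\epsilon)$, and we do not close this gap.

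### B. Extension to arbitrary graphs

**Theorem 2** (Appendix F). *Consider the family of all connected graphs with at most $N$ agents. There are constants $\epsilon_0,N_0$ such that for $N\ge N_0$, $0<\epsilon\le\epsilon_0$ and $0<\lambda\le1$,*
$$\kappa^\star(\epsilon,\lambda)\lesssim\frac1\epsilon\,\ln N\,\ln\frac N{\epsilon\lambda}.$$
*If moreover $\lambda\le N^{-6}$ and $\epsilon^{-1}\ln\frac1\lambda\le\sqrt N$, then*
$$\kappa^\star(\epsilon,\lambda)\asymp\frac1\epsilon\,\ln N\,\ln\frac1\lambda,$$
*and the lower bound is attained on a graph of maximum degree four.*

For example, fix $\epsilon$ and take $\lambda=N^{-6}$. The radius certified in [1] then exceeds the diameter of the graph, whereas the true worst case is $\Theta(\ln^2N)$.

### C. Performance of local controllers for finite-range systems

**Theorem 3** (Appendix G). *Fix any connected graph and integers $\kappa\ge0$ and $\ell\ge1$.*

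*(i) For every $\eta>0$ there are $\lambda>0$ and a matrix $B$ of range $\ell$ with $\|B\|\le1$ such that, for $A=\alpha I$, $Q=I$, $R=\lambda I$ and $S=0$, every $\kappa$-local policy satisfies*
$$C(\pi)-C(K)\ge\alpha^2\operatorname{sep}(2\kappa,\ell)-\eta.$$

*(ii) Suppose that $A,B,Q,R,S$ have range $\ell$, that $c$ is positive definite, and that Assumption 3 holds. Then some stabilizing gain $L$ of range $\kappa+2H\ell$ satisfies*
$$C(L)-C(K)\le6m\sigma^2\|Q\|\operatorname{sep}(\kappa,4H\ell).$$

Part (ii) needs no quantitative bound on $B$, $R$ or $S$. For nearest-neighbor systems on tori with bounded $\|Q\|$, it combines with Lemma 4 to give radius $O(1/\epsilon)$ for all $\lambda$ at once. Proposition 1 with $\ell=1$ and $\lambda\to0$ shows that this order is optimal.

**Corollary 1** (Unstable systems). *In Theorem 3(ii), replace the stability bound on $A$ by the same bound on $A-BK_0$, for some $K_0$ of range $\ell$. The conclusion then holds with $3\ell$ in place of $\ell$ and $Q-K_0^\top S-S^\top K_0+K_0^\top RK_0$ in place of $Q$.*

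## IV. Proof Enabler: A Riccati Residual of Low Rank

Proposition 1 rules out truncation as a route to a logarithmic radius. We instead construct a value function that a local gain can realize and that solves the Riccati equation up to an error of low rank.

For a symmetric matrix $V$, define
$$h_V(x,u)=c(x,u)+(Ax+Bu)^\top V(Ax+Bu)-x^\top Vx.$$
A stabilizing gain $L$ has stationary covariance $\Sigma_L=I+(A-BL)\Sigma_L(A-BL)^\top$. Hence, for every $V$,
$$C(L)=\operatorname{tr}V+\mathbb E\,h_V(x,-Lx),\qquad x\sim\mathcal N(0,\Sigma_L).\tag{4}$$
Assumption 3 gives $\|\Sigma_K\|\le\sigma$. Since $c$ is positive definite, Lyapunov's criterion and (4) show that
$$V\succeq0\ \text{ and }\ h_V(x,-Lx)\le0\ \ \forall x\quad\Longrightarrow\quad L\text{ is stabilizing and }C(L)\le\operatorname{tr}V.\tag{5}$$

### A. Decoupling along a separator

**Lemma 1** (Appendix A). *Let $A,B,Q,R,S$ have range $\ell$, and let $c$ be positive definite. Let $p\ge2\ell$, and let $G\succeq0$ have range $p-2\ell$ and satisfy $G\succeq Q+A^\top GA$. For every $\kappa\ge0$ there are symmetric matrices $V,E$ and a gain $L$ of range $\kappa+p$ such that*
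$$0\preceq E\preceq V\preceq G,\qquad\operatorname{rank}E\le3m\operatorname{sep}(\kappa,2p),$$
$$h_V(x,-Lx)\le0,\qquad h_V(x,u)\ge-x^\top Ex\quad\text{for all }x,u.$$

By (4) and (5), the loss of $L$ is at most $\operatorname{tr}(E\Sigma_K)$. Stability bounds the norms of both factors, and the graph bounds the rank. No condition number appears.

### B. Passing to SED systems

The size of the couplings beyond distance $\ell$ is measured by
$$\omega(\ell)=a\max_i\sum_{j:\operatorname{dist}(i,j)>\ell}e^{-\gamma\operatorname{dist}(i,j)}.$$

**Lemma 2** (Appendix B). *There is a constant $\omega_0$ with the following property. Under Assumptions 1–3, if $\ell\ge1$ and $\omega(\ell)\le\omega_0$, then for every $\kappa\ge0$ some stabilizing gain $L$ of range $\kappa+2H\ell$ satisfies*
$$C(L)-C(K)\lesssim\operatorname{sep}(\kappa,4H\ell)+N\omega(\ell)/\lambda.$$

## V. Proof Sketches

This section outlines the arguments. Complete proofs are in the Appendix.

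### A. Upper bounds

*Step 1: Truncate the plant.* In Lemma 2, the factor $1/\lambda$ multiplies a tail that is exponentially small in $\ell$. On a torus it suffices to take $\ell\asymp\ln\frac1{\epsilon\lambda}$.

*Step 2: Choose the clusters.* Walls of thickness $4H\ell$ occupy a fraction $O(\epsilon)$ of a torus when the clusters have diameter of order $\ell/\epsilon$. On an arbitrary graph, diameter of order $\ell\ln N/\epsilon$ suffices.

*Step 3: Compare with truncation of the gain.* On a torus, $K$ decays at a rate of order at least $\sqrt\lambda$ (Lemma 5). Taking the better of the two controllers gives the upper bound in (2).

### B. Lower bounds

The next lemma reduces all three lower bounds to approximating $BK$ by $BL$ with $L$ of range $\kappa$.

**Lemma 3** (Appendix C). *Let the agents be scalar, with $A=\alpha I$, $Q=I$, $R=\lambda I$, $S=0$ and $B$ arbitrary.*

*(i) We have $A-BK=f(BB^\top/\lambda)$, where $f(s)$ is the root in $(0,1)$ of $f+1/f=(1+\alpha^2+s)/\alpha$. Moreover $f(0)=\alpha$ and $f(s)\le\alpha/(1+s)$. In particular, Assumption 3 holds.*

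*(ii) Every gain $L$ satisfies $C(L)-C(K)\ge\|B(K-L)\|_F^2$, and every $\kappa$-local policy satisfies*
$$C(\pi)-C(K)\ge\inf_{L\text{ of range }\kappa}\|B(K-L)\|_F^2.$$

As $\lambda\to0$, $BK$ tends to $\alpha$ times the projection onto the image of $B$. In each example, some directions in this image can be reached only through cancellations among distant actuators. These cancellations run along a line in Theorem 1, around long cycles in Theorem 2, and through a generic sparse matrix in Theorem 3.

## VI. Conclusions and Future Directions

For stable SED systems at a fixed small loss per agent, the polynomial dependence of the radius on $1/\lambda$ comes from truncating the optimal gain. Other static gains reduce it to a logarithm, which no local policy can avoid in the worst case. For finite-range systems the dependence can be removed entirely.

It remains to close the window $\lambda=\epsilon^{2+o(1)}$ in Theorem 1, to extend the lower bound of Theorem 2 to larger $\lambda$, and to find the sharp dependence on $\tau$ and $\rho$. Lemma 1 is an existence statement, and an efficient distributed algorithm for its gain would also be useful.

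## References

[1] R. Zhang, W. Li and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376, 2022.

[2] B. Bamieh, F. Paganini and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, 2002.

[3] N. Motee and A. Jadbabaie, "Optimal control of spatially distributed systems," *IEEE Trans. Autom. Control*, 2008.

[4] R. Curtain, "Comments on 'On optimal control of spatially distributed systems'," *IEEE Trans. Autom. Control*, 2009.

[5] N. Motee and Q. Sun, "Sparsity and spatial localization measures for spatially distributed systems," arXiv:1402.4148, 2014.

[6] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[7] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

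[8] S. Demko, W. F. Moss and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, 1984.

[9] J.-M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, 1973.

[10] J.-M. Barbaroux, J.-M. Combes and P. D. Hislop, "Localization near band edges for random Schrödinger operators," *Helv. Phys. Acta*, 1997.

[11] W. N. Anderson, Jr., "Shorted operators," *SIAM J. Appl. Math.*, 1971.

[12] Y. Wang and S. Boyd, "Performance bounds for linear stochastic control," *Systems Control Lett.*, 2009.

[13] G. Elek, "On the analytic zero divisor conjecture of Linnell," *Bull. London Math. Soc.*, 2003.

[14] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[15] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards B*, 1967.

[16] I. Benjamini, R. Lyons, Y. Peres and O. Schramm, "Uniform spanning forests," *Ann. Probab.*, 2001.

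[17] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, 1974.

[18] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

## Appendix

### A. Proof of Lemma 1

Let $Z$ attain $\operatorname{sep}(\kappa,2p)$, with clusters $\mathcal C_k$. Let $\mathcal C_k^+$ be the set of agents within distance $p$ of $\mathcal C_k$. The sets $\mathcal C_k^+$ are pairwise disjoint, so the shells $\mathcal C_k^+\setminus\mathcal C_k$ are disjoint subsets of $Z$.

For $V\succeq0$, define the Riccati map by
$$x^\top\mathcal R(V)x=\min_u\big\{c(x,u)+(Ax+Bu)^\top V(Ax+Bu)\big\}.$$
Define $\mathcal R_0(V)$ in the same way, with $u$ required to vanish on $Z$. Both maps are continuous and order preserving, and
$$0\preceq\mathcal R(V)\preceq\mathcal R_0(V)\preceq Q+A^\top VA.$$

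*Choice of $V$.* Let $\mathcal F$ be the set of matrices $V=G-\sum_kW_k$ such that each $W_k\succeq0$ is supported on $\mathcal C_k\times\mathcal C_k$, $V\succeq0$, and $V\succeq\mathcal R_0(V)$. This set is compact and contains $G$. Choose $V\in\mathcal F$ of least trace, and put $E_0=V-\mathcal R_0(V)\succeq0$.

*Locality.* Call a matrix *confined* if its $(i,j)$ and $(j,i)$ blocks vanish whenever $i\in\mathcal C_k$ and $j\notin\mathcal C_k^+$ for some $k$. Matrices of range $p$ are confined. So are matrices supported on a single set $\mathcal C_k^+\times\mathcal C_k^+$, by disjointness. Expanding $V=G-\sum_kW_k$ shows that
$$M=R+B^\top VB,\qquad J=S+B^\top VA,\qquad V-Q-A^\top VA$$
are all confined.

The restriction of $M$ to inputs outside $Z$ is therefore block diagonal over the clusters, with blocks $M_k\succ0$. The rows $J_k$ of $J$ belonging to $\mathcal C_k$ involve only states in $\mathcal C_k^+$. The minimizer defining $\mathcal R_0(V)$ is thus $u=-Lx$, where $L$ has rows $M_k^{-1}J_k$ on $\mathcal C_k$ and zero rows on $Z$. This gain has range $\kappa+p$, and
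$$h_V(x,-Lx)=-x^\top E_0x\le0.$$
In addition, $E_0=V-Q-A^\top VA+\sum_kJ_k^\top M_k^{-1}J_k$ is confined.

*Rank.* We claim that no nonzero vector $v$ in the image of $E_0$ is supported on a single cluster. Otherwise $tvv^\top\preceq E_0$ for some $t>0$, and $V'=V-tvv^\top$ satisfies $V'\succeq\mathcal R_0(V)\succeq0$. Monotonicity then gives $V'\succeq\mathcal R_0(V')$. So $V'$ lies in $\mathcal F$ and has smaller trace, a contradiction.

Let $\mathcal X_k$ be the space of states supported on $\mathcal C_k$. Vectors in $E_0\mathcal X_k$ are supported on $\mathcal C_k^+$. By the claim, restriction to the shell is injective on $E_0\mathcal X_k$, so $\dim E_0\mathcal X_k\le m|\mathcal C_k^+\setminus\mathcal C_k|$. Summing over $k$ and adding the columns belonging to $Z$ gives $\operatorname{rank}E_0\le2m|Z|$.

Finally, put
$$E=V-\mathcal R(V)=E_0+\big(\mathcal R_0(V)-\mathcal R(V)\big).$$
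The last term is positive semidefinite. Its quadratic form vanishes whenever the unconstrained minimizer $-M^{-1}Jx$ is zero on $Z$, which is a subspace of codimension at most $m|Z|$. Hence $\operatorname{rank}E\le3m|Z|$. By construction, $0\preceq E\preceq V\preceq G$ and $\min_uh_V(x,u)=-x^\top Ex$. ∎

### B. Proof of Lemma 2

Write $\omega=\omega(\ell)$ and $z=(x,u)$. Truncate the five system matrices at range $\ell$, and denote the results by tildes. By the Schur test, each matrix changes by at most $\omega$ in norm.

Suppose that $\omega\le1$ and $0\preceq V\preceq4(a+1)\sigma I$. Truncation then changes each of $c(z)$ and $h_V(z)$ by at most $\eta\|z\|^2$, where $\eta$ is a constant multiple of $\omega$. Add $\eta\|z\|^2$ to the truncated stage cost. The resulting system has range $\ell$, its stage cost dominates $c$, and its form $\tilde h_V$ satisfies
$$h_V(z)\le\tilde h_V(z)\le h_V(z)+2\eta\|z\|^2.\tag{6}$$

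We have $\|\tilde A^t-A^t\|\le t(a+1)^{t-1}\omega$. A small enough constant $\omega_0$ therefore ensures that
$$\|\tilde A^H\|^2\le\tfrac12,\qquad\sum_{t<H}\|\tilde A^t\|^2\le2\sigma,\qquad\omega+\eta\le1.$$
The matrix $G=2(a+1)\sum_{t=0}^{H-1}(\tilde A^t)^\top\tilde A^t$ has range $2(H-1)\ell$ and norm at most $4(a+1)\sigma$. It also satisfies
$$G-\tilde A^\top G\tilde A\succeq(a+1)I\succeq\tilde Q+\eta I.$$

Apply Lemma 1 to the modified system with $p=2H\ell$. By (6) and (5), $L$ stabilizes the original system and $C(L)\le\operatorname{tr}V$. By (4) and (6),
$$C(K)\ge\operatorname{tr}V-\operatorname{tr}(E\Sigma_K)-2\eta(1+\|K\|^2)\operatorname{tr}\Sigma_K.$$
Here $\operatorname{tr}(E\Sigma_K)\le\sigma\|G\|\operatorname{rank}E$ and $\operatorname{tr}\Sigma_K\le mN\sigma$. Also,
$$\lambda\|Kx\|^2\le c(x,-Kx)\le x^\top Px\le a\sigma\|x\|^2,$$
so $\|K\|^2\le a\sigma/\lambda$. Combining these bounds proves the lemma. ∎

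### C. Proof of Lemma 3

(i) A singular value decomposition of $B$ splits the problem into scalar problems. For a singular value $b$, put $s=b^2/\lambda$. The scalar Riccati solution $\hat p\ge1$ and the closed-loop coefficient $f$ satisfy
$$f=\frac{\alpha}{1+s\hat p},\qquad\hat p=1+\alpha\hat pf.$$
Eliminating $\hat p$ gives $(\alpha/f-1)(1-\alpha f)=s$, which is the stated equation. The first identity gives $f(0)=\alpha$ and $f(s)\le\alpha/(1+s)$.

(ii) We may assume that $C(\pi)<\infty$. All states and inputs then have finite second moments, and $\mathbb E\|x_T\|^2$ is bounded along a subsequence. Telescoping gives
$$\sum_{t<T}\mathbb E\,c(x_t,u_t)=T\operatorname{tr}P+\sum_{t<T}\mathbb E\,h_P(x_t,u_t)-\mathbb E\,x_T^\top Px_T.\tag{7}$$
Since $P\succeq I$,
$$h_P(x,u)=(u+Kx)^\top(R+B^\top PB)(u+Kx)\ge\|B(u+Kx)\|^2.$$

For $t\ge1$, set $L_t=-\mathbb E[u_tw_{t-1}^\top]$. The vector $x_t-w_{t-1}$ is determined by the seed and $x_0,\dots,x_{t-1}$. Consequently $u_t^i$ is independent of $w_{t-1}^j$ whenever $\operatorname{dist}(i,j)>\kappa$, and $L_t$ has range $\kappa$. We also have $\mathbb E[x_tw_{t-1}^\top]=I$. Bessel's inequality for the orthonormal variables $w_{t-1}^j$ now gives
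$$\mathbb E\|B(u_t+Kx_t)\|^2\ge\|B(K-L_t)\|_F^2.$$
Divide (7) by $T$ and let $T\to\infty$ along the subsequence. This proves the bound for local policies. For a static gain, the same argument applies with $L_t=L$. ∎

### D. Proof of Proposition 1

Assumptions 1 and 2 are immediate, and Lemma 3 gives Assumption 3. With $r=4\mu^2$, we have $BB^\top/\lambda=(2I+U^\ell+U^{-\ell})/r$.

For $z>2$, the smaller root of $f+1/f=z$ is the Stieltjes transform of the semicircle law, $\frac1{2\pi}\int_{-2}^2\frac{\sqrt{4-t^2}}{z-t}\,dt$. Put $r_t=r(1+\alpha^2-\alpha t)\in(0,4r]$. Then, for $v\ge0$,
$$f(v/r)=\alpha\int_{-2}^2\frac{r_t}{r_t+v}\,d\xi(t),\qquad d\xi(t)=\frac r{r_t}\frac{\sqrt{4-t^2}}{2\pi}\,dt.$$
Setting $v=0$ shows that $\xi$ is a probability measure.

Define $q_t\in(0,1)$ by $q_t+1/q_t=2+r_t$. Since $2\cosh y-2\ge y^2$, we have $q_t\ge e^{-\sqrt{r_t}}\ge e^{-4\mu}$. The Poisson kernel formula reads
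$$\frac{r_t}{r_t+2+2\cos\theta}=\frac{1-q_t}{1+q_t}\sum_{j\in\mathbb Z}(-q_t)^{|j|}e^{\mathrm ij\theta}.$$
It follows that
$$A-BK=\sum_{j\in\mathbb Z}(-1)^jf_jU^{j\ell},\qquad f_j=\alpha\int\frac{1-q_t}{1+q_t}\,q_t^{|j|}\,d\xi(t).$$
The coefficients $f_j$ are positive and sum to $\alpha$. Those with $j\notin\{1-k,\dots,k\}$ sum to $\alpha\int q_t^k\,d\xi\ge\alpha e^{-4k\mu}$.

Let $n>2k\ell$, fix an agent $i$, and put
$$y=\sum_{j=1-k}^k(-1)^jU^{j\ell}e_i,\qquad\|y\|^2=2k.$$
Terms that wrap around the torus contribute $o(1)$, because the $f_j$ are summable. Hence, uniformly in $i$,
$$y^\top BKe_i=\alpha-\sum_{j=1-k}^kf_j+o(1)\ge\alpha e^{-4k\mu}-o(1).$$

The sum $B^\top y$ telescopes to a multiple of $(U^{k\ell}-U^{-k\ell})e_i$, which is supported at distance $k\ell>\kappa$ from $i$. So $y^\top BLe_i=0$ for every $L$ of range $\kappa$, and
$$y^\top B(K-L)e_i\ge\alpha e^{-4k\mu}-o(1).\tag{8}$$
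Apply Cauchy–Schwarz, sum over $i$, and use Lemma 3(ii). This proves the first bound.

For $L=K^\kappa_{\rm trunc}$, the vector $(K-L)e_i$ vanishes at the positions $U^{j\ell}e_i$ with $|j|\le k-1$. Only the two terms $j=1-k$ and $j=k$ of $y$ then contribute to (8). Cauchy–Schwarz applies with $2$ in place of $2k$, which proves the second bound. ∎

### E. Proof of Theorem 1

*Lower bounds.* Let $\kappa=\kappa^\star(\epsilon,\lambda)$. For every $\ell$, Proposition 1 gives $k\mu e^{8k\mu}\ge\alpha^2\mu/(2\epsilon)$. Since $e^{9y}-1\ge ye^{8y}$ for $y\ge0$,
$$k\ge\psi(\mu):=\frac1{9\mu}\ln\Big(1+\frac{\alpha^2\mu}{2\epsilon}\Big).$$
The function $\psi$ is decreasing. Choose
$$\nu=\max\{\epsilon,\sqrt\lambda\}\le1,\qquad\ell=1+\big\lfloor\gamma^{-1}\ln(\nu/\sqrt\lambda)\big\rfloor.$$
Then $\mu\le e^\gamma\nu$, so $k\ge\psi(e^\gamma\nu)\ge\psi(e^\gamma)\ge2$ if $\epsilon_0$ is small. Therefore
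$$\kappa\ge\ell(k-1)\ge\tfrac12\ell\,\psi(e^\gamma\nu)\gtrsim\frac1\nu\Big(1+\ln\frac\nu{\sqrt\lambda}\Big)\Big(1+\ln\frac\nu\epsilon\Big).$$
One of the two logarithms is zero and the other equals $\frac12|\ln(\epsilon^2/\lambda)|$. This is the lower bound in (2).

The second bound of Proposition 1, with $\ell=1$, gives
$$\kappa^{\rm tr}+1\ge\frac{\ln(\alpha^2/(2\epsilon))}{8e^\gamma\sqrt\lambda}.$$
For small $\epsilon_0$ this implies the lower bound in (3).

*Upper bound by separators.* On a torus, $\omega(\ell)\lesssim e^{-\gamma\ell/2}$. Choose an integer $\ell\asymp\ln\frac1{\epsilon\lambda}$ large enough that Lemma 2 applies and its second term contributes at most $\epsilon N/2$. By Lemma 4(i) with $p=4H\ell$, its first term contributes at most $\epsilon N/2$ for some $\kappa\lesssim\ell/\epsilon$. Thus $\kappa^\star\lesssim\epsilon^{-1}\ln\frac1{\epsilon\lambda}$.

*Upper bound by truncation.* Let $L=K^\kappa_{\rm trunc}$. Lemma 5 and the Schur test give
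$$\|K-L\|\lesssim\lambda^{-1}\sum_{t>\kappa}t^{d-1}e^{-c_1\sqrt\lambda\,t}\lesssim\lambda^{-1-d/2}e^{-c_1\sqrt\lambda\,\kappa/2}.$$
When $\|K-L\|$ is below a small constant, $\|(A-BL)^H\|\le\frac34$. Then $L$ is stabilizing and $\|\Sigma_L\|\lesssim1$. Equation (4) with $V=P$ gives
$$C(L)-C(K)\le mN\|\Sigma_L\|\,\|R+B^\top PB\|\,\|K-L\|^2\lesssim N\|K-L\|^2.$$
The loss is therefore at most $\epsilon N$ for some $\kappa\lesssim\lambda^{-1/2}\ln\frac1{\epsilon\lambda}$. This proves (3). Since $\kappa^\star\le\kappa^{\rm tr}$, it also completes (2). ∎

### F. Proof of Theorem 2

*Upper bound.* On a graph with at most $N$ agents, $\omega(\ell)\le aNe^{-\gamma\ell}$. Apply Lemma 2 with $\ell$ a large constant multiple of $\ln\frac N{\epsilon\lambda}$. Apply Lemma 4(ii) with $p=4H\ell$ and $\eta$ a small constant multiple of $\epsilon$. The loss is at most $\epsilon$ per agent, and the range is $\lesssim\ell\ln N/\epsilon$. Under the two additional conditions, $\ln\frac N{\epsilon\lambda}\lesssim\ln\frac1\lambda$.

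*The graph for the lower bound.* Put
$$g=\big\lfloor\tfrac14\log_2N\big\rfloor,\qquad s=\Big\lfloor\frac{\alpha^2}{100\epsilon}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\ln(1/\lambda)}{12\gamma}\Big\rfloor.$$
For suitable $\epsilon_0$ and $N_0$, we have $g\ge4$ and $s,\ell\ge1$. By the Erdős–Sachs theorem [18], there is a connected cubic graph of girth at least $g$ with $n\le2^{g+1}$ vertices. Replace each of its edges by a path of $s$ edges. The resulting graph $(\mathcal V,\mathcal E)$ has
$$|\mathcal E|=3ns/2,\qquad|\mathcal E|-|\mathcal V|=n/2.$$
Let $D\in\mathbb R^{\mathcal V\times\mathcal E}$ be its oriented incidence matrix, so that $\|D\|^2\le6$.

Insert a midpoint in every edge. This gives a *site graph* on $\mathcal V\cup\mathcal E$ of girth at least $2gs$. To obtain the network, replace each edge of the site graph by a path of $\ell$ edges, and attach to each site a pendant path with $\ell$ new vertices. The network has maximum degree four and $N'\le6ns\ell\lesssim N^{3/4}$ agents. So $N'\le N$ if $N_0$ is large.

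*The system.* For $1\le k\le\ell$, the $k$-th vertices of the pendant paths form a copy of $\mathcal V\cup\mathcal E$. On each copy let $B$ equal
$$\frac{e^{-3\gamma\ell}}3\begin{bmatrix}0&D\\0&N^{-1}I\end{bmatrix},$$
and let all its other entries vanish. Coupled agents are at distance at most $3\ell$, so $B$ is $(1,\gamma)$-SED. Also $\|B\|\le1$. With $A,Q,R,S$ as in Lemma 3, Assumptions 1–3 hold.

Let $\Pi$ be the orthogonal projection onto the image of $B$. Its rank is $\ell|\mathcal E|$. The nonzero singular values of $B$ are at least $e^{-3\gamma\ell}/(3N)$, and $e^{6\gamma\ell}\le\lambda^{-1/2}$. Lemma 3(i) and $\lambda\le N^{-6}$ give
$$\|BK-\alpha\Pi\|_F\le\sqrt N\cdot9\alpha\sqrt\lambda\,N^2\le9\alpha/\sqrt N.\tag{9}$$

*The local loss.* Let $\kappa\le\ell gs/2$. Let $\Pi_j$ be the orthogonal projection onto the span of the columns of $B$ within distance $\kappa$ of agent $j$. This span lies in the image of $B$. Every $L$ of range $\kappa$ therefore satisfies
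$$\|\alpha\Pi-BL\|_F^2\ge\alpha^2\Big(\ell|\mathcal E|-\sum_j\|\Pi_je_j\|^2\Big).\tag{10}$$
Agents outside the copies contribute zero to the sum. The copies of $\mathcal V$ contribute at most $\ell|\mathcal V|$.

Now let $j$ lie in a copy of $\mathcal E$. Consider the edges in that copy within distance $\kappa$ of $j$. Together with their endpoints, they lie in a ball of radius $gs/2+1$ in the site graph. This ball contains no cycle, since $gs+3<2gs$. So these edges form a forest.

If $v\in\mathbb R^{\mathcal E}$ is supported on this forest, summing $Dv$ over one side of the edge $j$ gives
$$|v_j|\le\|Dv\|_1\le\sqrt N\|Dv\|.$$
Different copies have disjoint supports, so every $y$ in the image of $\Pi_j$ satisfies $|y_j|\le N^{-1/2}\|y\|$. Hence $\|\Pi_je_j\|^2\le1/N$, and the copies of $\mathcal E$ contribute at most $1$ in total.

Since $n\ge4$, the right side of (10) is at least $\alpha^2(\ell n/2-1)\ge\alpha^2\ell n/4$. For $N\ge324$, (9) then gives $\|B(K-L)\|_F\ge\alpha\sqrt{\ell n}/4$. By Lemma 3(ii), every $\kappa$-local policy loses at least
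$$\frac{\alpha^2\ell n}{16}\ge\frac{\alpha^2N'}{96s}>\epsilon N'.$$
Therefore $\kappa^\star>\ell gs/2\gtrsim\epsilon^{-1}\ln N\ln\frac1\lambda$. ∎

### G. Proof of Theorem 3 and Corollary 1

*Part (i).* Let $Z$ attain $\operatorname{sep}(2\kappa,\ell)$. Take a set $X$ of diameter at most $2\kappa$, and let $X^+$ be the set of agents within distance $\ell$ of it. Make $X$ a new cluster and remove $X^+$ from the old clusters. This shows that $(Z\setminus X^+)\cup(X^+\setminus X)$ is also an admissible separator. Minimality of $Z$ gives $|X^+|-|X|\ge|Z\cap X^+|$, that is,
$$|X^+\setminus Z|\ge|X|.$$

This is Hall's condition for each ball $\mathcal B_j=\{i:\operatorname{dist}(i,j)\le\kappa\}$. So $\mathcal B_j$ can be matched into $[N]\setminus Z$ by pairs at distance at most $\ell$. For a matrix of range $\ell$ with indeterminate entries, the submatrix with rows $[N]\setminus Z$ and columns $\mathcal B_j$ therefore has a minor of order $|\mathcal B_j|$ that is a nonzero polynomial. The full determinant is also a nonzero polynomial.

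Choose a real matrix $B_0$ of range $\ell$ at which none of these polynomials vanishes, scaled so that $\|B_0\|\le1$. Let $\beta>0$ be a common lower bound for the smallest singular values of the $N$ submatrices. Obtain $B$ from $B_0$ by multiplying the rows in $Z$ by $\delta\in(0,\beta)$. Then $B$ is invertible and $\|B\|\le1$.

For $j\in Z$ and $v$ supported on $\mathcal B_j$,
$$\|\alpha e_j-Bv\|^2\ge\alpha^2-2\alpha\delta\|v\|+\beta^2\|v\|^2\ge\alpha^2(1-\delta^2/\beta^2).$$
Hence every $L$ of range $\kappa$ satisfies
$$\|B(K-L)\|_F\ge\alpha\sqrt{|Z|(1-\delta^2/\beta^2)}-\|\alpha I-BK\|_F.$$
For fixed $\delta$, the last term tends to zero with $\lambda$, by Lemma 3(i). Choose first $\delta$ and then $\lambda$ small, and apply Lemma 3(ii).

*Part (ii).* The matrix $G=2\|Q\|\sum_{t=0}^{H-1}(A^t)^\top A^t$ has range $2(H-1)\ell$ and norm at most $2\sigma\|Q\|$. It satisfies
$$G-A^\top GA=2\|Q\|\big(I-(A^H)^\top A^H\big)\succeq Q.$$
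Apply Lemma 1 with $p=2H\ell$. By (4) and (5), $L$ is stabilizing and
$$C(L)-C(K)\le\operatorname{tr}(E\Sigma_K)\le3m\operatorname{sep}(\kappa,4H\ell)\cdot2\sigma\|Q\|\cdot\sigma.$$

*Corollary 1.* Substitute $u=-K_0x+v$. The new system matrices are
$$A-BK_0,\qquad B,\qquad Q-K_0^\top S-S^\top K_0+K_0^\top RK_0,\qquad R,\qquad S-RK_0.$$
They have range $3\ell$. The stage cost remains positive definite, and the optimal closed loop is unchanged. Apply part (ii) and add $K_0$ to the resulting gain. ∎

### H. Auxiliary Lemmas

**Lemma 4.** *Let $p\ge1$ be an integer.*

*(i) On $\mathbb Z_n^d$, $\operatorname{sep}(2ds,p)\le dpN/s$ for every integer $s\ge p$.*

*(ii) On any connected graph, $\operatorname{sep}(3p\ln N/\eta,\,p)\le\eta N$ for $0<\eta\le1$.*

*Proof.* (i) If $n<s$, use a single cluster. Otherwise cut $\mathbb Z_n$ into $\lfloor n/s\rfloor$ arcs with lengths in $[s,2s)$, and mark the first $p$ points of each arc. Let $Z$ consist of the agents with a marked coordinate, so that $|Z|\le dpN/s$. The products of the unmarked parts of arcs are the required clusters.

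(ii) Pick a remaining agent $v$, and let $n_k$ count the remaining agents within distance $kp$ of it. Take the least $k\ge0$ with $n_{k+1}\le(1+\eta)n_k$. Then $(1+\eta)^k\le N$, so $2kp\le3p\ln N/\eta$. Make the $n_k$ inner agents a cluster, put the next $n_{k+1}-n_k$ agents into $Z$, and repeat on the rest. Later clusters are at distance greater than $p$ from this one. Each step adds to $Z$ at most $\eta$ times the size of its cluster. ∎

**Lemma 5.** *On $\mathbb Z_n^d$, under Assumptions 1–3, there is a constant $c_1$ such that*
$$\|[K]_{ij}\|\lesssim\lambda^{-1}e^{-c_1\sqrt\lambda\operatorname{dist}(i,j)}.$$

*Proof.* We work with square-summable sequences indexed by $t\ge0$, on which matrices act pointwise. Let $\mathsf z$ be the unit delay, and let $\iota$ place a vector at time $0$. Put $\mathsf T=\sum_{t\ge0}\mathsf z^tA^t$ and $\mathsf Y=\mathsf T\mathsf zB$, and define
$$\mathsf M=R+S\mathsf Y+\mathsf Y^*S^\top+\mathsf Y^*Q\mathsf Y,\qquad\mathsf J=(S+\mathsf Y^*Q)\mathsf T\iota.$$
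These are the infinite-horizon analogues of the disturbance response matrices in [1].

Without noise, the total cost of an input sequence $\mathbf u$ from the initial state $x$ is $\langle\mathbf u,\mathsf M\mathbf u\rangle+2\langle\mathbf u,\mathsf Jx\rangle$ plus a term independent of $\mathbf u$. Assumption 1 gives $\mathsf M\succeq\lambda I$. The first optimal input is $-Kx$, so $K=\iota^*\mathsf M^{-1}\mathsf J$.

Fix $j$. Let $\Delta_\theta$ multiply the coordinates of agent $i$ by $e^{\theta\operatorname{dist}(i,j)}$, and write $X_\theta=\Delta_\theta X\Delta_\theta^{-1}$. If $X$ is $(a,\gamma)$-SED and $\theta\in\mathbb C$ satisfies $|\theta|\le\gamma/2$, then
$$\|[X_\theta-X]_{ik}\|\le a|\theta|\operatorname{dist}(i,k)\,e^{-\gamma\operatorname{dist}(i,k)/2}.$$
The Schur test on the torus gives $\|X_\theta-X\|\lesssim|\theta|$.

On a disk $|\theta|\le\theta_0$ of constant radius, the $H$-th powers of $A_\theta$ and $(A^\top)_\theta$ thus have norm at most $\frac34$. The analytic functions $\mathsf M_\theta$ and $\mathsf J_\theta$ are then bounded by a constant on this disk. Cauchy's estimates give
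$$\|\mathsf M_\theta+\mathsf M_{-\theta}-2\mathsf M\|\lesssim|\theta|^2\qquad\text{for }|\theta|\le\theta_0/2.$$

For real $\theta$ we have $(\mathsf M_\theta)^*=\mathsf M_{-\theta}$. Taking $\theta=c_1\sqrt\lambda$ with $c_1$ small makes the Hermitian part of $\mathsf M_\theta$ at least $\frac\lambda2I$. Hence $\|\mathsf M_\theta^{-1}\|\le2/\lambda$ and $\|K_\theta\|\lesssim1/\lambda$. Since $[K_\theta]_{ij}=e^{\theta\operatorname{dist}(i,j)}[K]_{ij}$, the lemma follows. ∎
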